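# A short convergence proof for the triply stochastic gradient method in similar unlabeled classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Similar unlabeled (SU) classification learns from pairs of points that share an unknown label, together with unlabeled points. Shi et al. (2021) proposed a random feature algorithm for this task, TSGSU, and stated that it approaches stationarity at the rate $O(1/\sqrt T)$. In this paper, we prove this rate in about one page, from one scalar recursion and two telescoping sums. Their paper describes the analyzed iterates in two ways, and our proof covers both. For the iterates driven by the exact stochastic gradient, we obtain their inequality without its middle term. For the iterates coupled to the random feature model, we obtain the same rate with a different middle term. This change is unavoidable, since we show that the printed inequality is false for the coupled iterates.

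**Keywords** SU classification · Kernel method · Random features · Non-convex optimization

## 1 Introduction

Class labels are often expensive or sensitive, while it may be easy to learn that two points have the same label. SU classification (Bao et al. 2018) trains a classifier from such pairs and from unlabeled data. To use kernels at a large scale, Shi et al. (2021) introduced TSGSU, which draws one similar point, one unlabeled point and fresh random features at every step.

The output $f_t$ of TSGSU need not belong to the reproducing kernel Hilbert space (RKHS). Their main theorem therefore bounds the average squared gradient norm along an auxiliary sequence $h_t$ in the RKHS. Its proof expands both sequences over the whole history, compares three gradients, and bounds $\|h_t\|$ and the full gradient uniformly. It also has a gap. When their inequality (29) is summed and divided by $\bar\eta T$, where $\bar\eta$ is the step size, the middle term keeps a factor $\bar\eta$ that should cancel. Without this factor, the term does not tend to zero (see Table 1).

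**Table 1** Non-convex analyses of triply stochastic gradients, with fixed regularization

| Reference | Step size | Squared feature error | Squared gradient norm |
|---|---|---|---|
| Geng et al. (2019) | $\theta T^{-3/4}$ | $O(T^{-1/2})$ | $O(T^{-1/4})$ |
| Shi et al. (2021) | $\theta T^{-1/2}$ | $O(\theta^2)$ | $O(T^{-1/2})$ stated, $O(T^{-1/2}+\theta)$ derived |
| This paper | $\theta T^{-1/2}$ | $O(T^{-1/2})$ | $O(T^{-1/2})$ |

Our approach leaves the quantity $S$ to be estimated on both sides of one inequality, $S\le U+B\sqrt S$, where $B$ measures the bias due to random features. No bound on the iterates or on the full gradient is then needed.

**Contributions** This paper contains two main results.

1. We give a short, self-contained proof of the $O(1/\sqrt T)$ rate. It keeps the original step size, needs no convexity, and has constants independent of the sample size.
2. We recover the printed inequality for the exact iterates (Remark 2 treats a misprinted constant), and we disprove it for the coupled iterates.

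Sect. 2 discusses earlier work, and Sects. 3 and 4 fix the problem and the updates. Sect. 5 states the convergence results, Sect. 6 gives the counterexample, and Sect. 7 contains the convergence proofs. Sect. 8 concludes.

## 2 Related works

In this section, we identify the earlier ideas that our proof uses.

### 2.1 Kernel approximation

Dai et al. (2014) combined random features (Rahimi and Recht 2008) with stochastic functional gradients. The auxiliary sequence $h_t$ and the martingale treatment of $f_t-h_t$ are due to them. Gu et al. (2020) and Wu et al. (2021) studied constant step sizes for convex problems. In particular, Lemma 3 of Wu et al. (2021) bounds the squared feature error by a multiple of the step size. Our Lemma 1 is this estimate in the SU setting, proved by a one-step recursion. The non-convex argument of Shi et al. (2021) follows Geng et al. (2019).

### 2.2 Non-convex stochastic optimization

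Summing the descent inequality is the standard method of Ghadimi and Lan (2013). It is also known that a gradient bias enters the resulting bound through its square; see Ajalloeian and Stich (2020), who assume a pointwise bias bound and a step size at most the inverse smoothness constant. We need neither assumption. Our Lemma 2 adapts the telescoping of squared norms familiar from online gradient descent (Zinkevich 2003). The simplification comes from combining these ideas, and we prove every estimate that we use.

## 3 Preliminaries

In this section, we write the SU objective compactly and recall random features.

### 3.1 Similar unlabeled learning

Let $\pi_+>1/2$ and $\pi_-=1-\pi_+$ be the class priors, and let $\pi_S=\pi_+^2+\pi_-^2$. Let $\chi$ be the finite set of training points. Draw $s$ uniformly from the points of the similar pairs, and independently draw $u$ uniformly from the unlabeled set. Define four triples $(c_i,x_i,y_i)$ as

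$$
\Big(\tfrac{\pi_S}{2\pi_+-1},s,1\Big),\quad
\Big(\tfrac{-\pi_-}{2\pi_+-1},u,1\Big),\quad
\Big(\tfrac{\pi_+}{2\pi_+-1},u,-1\Big),\quad
\Big(\tfrac{-\pi_S}{2\pi_+-1},s,-1\Big),
$$

and put $c=\sum_i|c_i|=\frac{2\pi_S+1}{2\pi_+-1}$.

Let $\mathcal H$ be the RKHS of a kernel $k$, with norm $\|\cdot\|$. For a loss $l$, a correction function $\delta$ (Lu et al. 2020) and $\lambda>0$, the objective of Shi et al. (2021) is

$$
J(h)=\frac\lambda2\|h\|^2+\delta(R_1(h))+\delta(R_{-1}(h)),\qquad
R_y(h)=\mathbb E_{s,u}\sum_{i:\,y_i=y}c_i\,l(h(x_i),y). \tag{1}
$$

Its gradient, their Equation (17), is

$$
\nabla J(h)=\lambda h+\mathbb E_{s,u}\sum_{i=1}^4c_i\,\delta'(R_{y_i}(h))\,l'(h(x_i),y_i)\,k(x_i,\cdot), \tag{2}
$$

where $l'$ is the derivative in the first argument.

### 3.2 Random features

A random feature map $\phi_\omega$ defines a random kernel $k_\omega(x,x')=\phi_\omega(x)^\top\phi_\omega(x')$ with $\mathbb E_\omega k_\omega(x,x')=k(x,x')$.

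## 4 Triply stochastic gradient method

In this section, we specify the sequences to be analyzed.

### 4.1 Updating rules

At step $t$, draw $s_t,u_t,\omega_t$ independently of each other and of the past. Let $x_{t,i}$ be the four points determined by $(s_t,u_t)$. With weights $w_{t,i}$ specified below, set

$$
\xi_t=\sum_iw_{t,i}\,k(x_{t,i},\cdot),\qquad
\zeta_t=\sum_iw_{t,i}\,k_{\omega_t}(x_{t,i},\cdot),\qquad
g_t=\xi_t+\lambda h_t .
$$

Starting from $h_1=f_1=0$, with step size $\eta$, update

$$
h_{t+1}=h_t-\eta g_t,\qquad f_{t+1}=f_t-\eta(\zeta_t+\lambda f_t). \tag{3}
$$

### 4.2 Choice of weights

Shi et al. (2021) describe the weights in two ways:

$$
w_{t,i}=c_i\,\delta'(R_{y_i}(h_t))\cdot
\begin{cases}
l'(h_t(x_{t,i}),y_i)&\text{(exact rule)},\\
l'(f_t(x_{t,i}),y_i)&\text{(coupled rule)}.
\end{cases} \tag{4}
$$

The exact rule corresponds to their Equation (20), in which $g_t$ is unbiased for $\nabla J(h_t)$. The coupled rule is the one used in their Sect. 7.2. In both places, the factors $\delta'$ are the same as in $\nabla J(h_t)$, and (4) follows this convention. Evaluating $\delta'$ on the sampled pair alone would in general invalidate their Equation (20), and we do not analyze that update.

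## 5 Convergence analysis

In this section, we state the convergence rate under the six assumptions used by Shi et al. (2021).

**Assumption 1** (Kernel.) $k(x,x')\le\kappa$.

**Assumption 2** (Random features.) $|k_\omega(x,x')|\le\phi$.

**Assumption 3** (Derivatives.) $|l'|\le M$ and $|\delta'|\le M_\delta$.

**Assumption 4** (Loss.) $l'(\cdot,y)$ is $L$-Lipschitz.

**Assumption 5** (Smoothness.) $J$ has the gradient (2), which is $L_j$-Lipschitz on $\mathcal H$.

**Assumption 6** (Lower bound.) $J(h_t)\ge J_{\inf}$ for all $t$.

Their Assumption 4 is printed for $l$ but applied to $l'$ in their Equation (37). We state the version that is applied, and need it only for the coupled rule. Throughout, we also assume $0<\eta\lambda\le1$, as they do in their Sect. 7.1.

Put $A=cM_\delta M$. Since $\sum_i|w_{t,i}|\le A$, we have

$$
\|\xi_t\|\le A\sqrt\kappa,\qquad|\zeta_t(x)|\le A\phi. \tag{5}
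$$

We begin with the distance between the two sequences.

**Lemma 1** *For every $t$ and every fixed $x$, $\ \mathbb E|f_t(x)-h_t(x)|^2\le A^2\phi^2\eta/\lambda$.*

**Remark 1** For $\eta=\theta/\sqrt T$, this error is $O(1/\sqrt T)$, because the regularizer damps earlier feature noise.

Next, we estimate

$$
S_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(h_t)\|^2 .
$$

**Theorem 1** (Convergence in expectation) *Let $\eta=\theta/\sqrt T$ with $\theta>0$ and $\eta\lambda\le1$. Define*

$$
U=\frac{J(h_1)-J_{\inf}}{\theta\sqrt T}+\frac{2L_jA^2\kappa}{(2-\eta\lambda)^2}\frac{\theta}{\sqrt T},
\qquad
B^2=\frac{(cM_\delta LA\phi)^2\kappa}{\lambda}\frac{\theta}{\sqrt T},
$$

*with $B\ge0$. Then*

$$
S_T\le U\quad\text{(exact rule)},\qquad
S_T\le U+B\sqrt U+B^2\quad\text{(coupled rule)}. \tag{6}
$$

*In particular, $S_T=O(1/\sqrt T)$ under either rule for fixed $\theta$ and $\lambda$.*

**Remark 2** Theorem 1 of Shi et al. (2021) asserts, for $0<\theta\le1$, that

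$$
S_T\le\frac{J(h_1)-J_{\inf}}{\theta\sqrt T}
+(1+\lambda)c^3M_\delta^3M^2L\kappa(\sqrt\kappa+\sqrt\phi)\frac{\theta^2}{\sqrt T}
+2L_j\Big(\frac{\pi_S+1}{2\pi_+-1}\Big)^2M_\delta^2M^2\kappa\frac{\theta}{\sqrt T}. \tag{7}
$$

The numerator $\pi_S+1$ appears to be a misprint, since the proof of their Lemma 2 derives $2\pi_S+1$. With $2\pi_S+1$, the first and third terms of (7) sum to at least $U$ for all $\eta\lambda\le1$. With the numerator as printed, the same holds whenever $\eta\lambda\le1/(1+\pi_S)$, because then $(2\pi_S+1)/(2-\eta\lambda)\le\pi_S+1$. This includes every $T\ge4\lambda^2$. We do not claim the misprinted constant for larger steps.

Thus, for the exact rule, Theorem 1 gives (7) with the middle term deleted. For the coupled rule, it replaces the middle term by $B\sqrt U+B^2$. We do not prove (7) itself for that rule, since Sect. 6 shows that it is false.

An implementation stores only $f_t$, so it is natural to evaluate $\delta'$ there too. The following supplement, which is not needed for Theorem 1, covers this choice at the cost of a dependence on the sample size.

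**Proposition 1** *Replace $\delta'(R_{y_i}(h_t))$ by $\delta'(R_{y_i}(f_t))$ in the coupled rule. Then, even without Assumption 4, the second bound in (6) holds with $B^2=(L_j+\lambda)^2|\chi|A^2\phi\,\eta/\lambda$.*

## 6 Counterexample

In this section, we show that the dependence on $\lambda$ in Theorem 1 is necessary.

**Proposition 2** *There is an instance satisfying Assumptions 1–6, with constants independent of $\lambda\in(0,1]$, on which the coupled rule with $\theta=1$ and $\lambda=T^{-1/2}$ has $\liminf_{T\to\infty}S_T>0$.*

The right side of (7) tends to zero along these parameters, with either numerator. Hence (7) fails for all large $T$. Likewise, the factor $1/\lambda$ in $B^2$ cannot be replaced by $o(1/\lambda)$.

**Proof** Take the input space $\{-1,1\}$, the similar pairs $(1,1)$ and $(-1,-1)$, the unlabeled set $\{-1,1\}$, and $\pi_+=3/4$. Then $(c_1,\dots,c_4)=(\frac54,-\frac12,\frac32,-\frac54)$. Let $k(x,x')=xx'$ and $\phi_\omega(x)=\sqrt\omega\,x$, with $\omega$ uniform on $\{0,2\}$. We identify the function $x\mapsto ax$ with $a$; its norm is $|a|$.

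Take $\delta=|\cdot|$ and the logistic loss $l(z,y)=q(z)-yz/2$, where $q(z)=\log(2\cosh(z/2))$. Then $R_1=\frac34q>0$ and $R_{-1}=\frac14q>0$, so

$$
J(a)=\tfrac\lambda2a^2+q(a),\qquad q'(a)=\tfrac12\tanh(a/2).
$$

The assumptions hold with $\kappa=M=L=1$, $\phi=M_\delta=L_j=2$ and $J_{\inf}=J(0)$. Both $l$ and $l'$ are $1$-Lipschitz. The coupled rule gives

$$
\xi_t=q'(f_t)+u_t-\tfrac54s_t,\qquad\zeta_t=\omega_t\xi_t,\qquad|\xi_t|\le3,\qquad\mathbb E\xi_t^2\ge1 .
$$

Let $T\ge2$ and $\rho=1-\eta\lambda=1-1/T$. Let $\tau$ be an independent uniform index in $\{1,\dots,T\}$. From $f_{t+1}=\rho f_t-\eta\omega_t\xi_t$, $2\rho\ge1$ and $aq'(a)\ge0$, we get

$$
\mathbb Ef_{t+1}^2\le\mathbb Ef_t^2-\eta\,\mathbb E[f_tq'(f_t)]+18\eta^2 .
$$

Summing gives $\mathbb E[f_\tau q'(f_\tau)]\le18\eta$, so $f_\tau\to0$ in probability.

The difference $d_t=f_t-h_t$ satisfies $d_{t+1}=\rho d_t-\eta(\omega_t-1)\xi_t$, where $\omega_t-1$ is a fair sign independent of $(d_t,\xi_t)$. Hence $\mathbb Ed_{t+1}^2=\rho^2\mathbb Ed_t^2+\mathbb E\xi_t^2/T$. Since $\rho^{T-1}>1/3$, for $t\le T$ we obtain

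$$
\frac{t-1}{9T}\le\mathbb Ed_t^2\le9,\qquad
\mathbb Ed_{t+1}^4\le\mathbb Ed_t^4+\frac{486}{T}+\frac{81}{T^2}.
$$

Therefore $\mathbb Ed_\tau^2\ge1/36$ and $\mathbb Ed_\tau^4\le567$.

Suppose that $S_T=\mathbb E[J'(h_\tau)^2]\to0$ along a subsequence. As $|J'|\ge|q'|$, we have $h_\tau\to0$, and hence $d_\tau\to0$, in probability. The bounded fourth moments then force $\mathbb Ed_\tau^2\to0$, a contradiction. $\square$

## 7 Detailed proofs of convergence rate

Sects. 7.1–7.3 contain the entire proof of Theorem 1. We write $\mathbb E_t$ for expectation given all draws before step $t$.

### 7.1 Proof of Lemma 1

**Proof** Let $d_t=f_t(x)-h_t(x)$. By (3),

$$
d_{t+1}=(1-\eta\lambda)d_t-\eta\big(\zeta_t(x)-\xi_t(x)\big).
$$

Given the past and $(s_t,u_t)$, the variable $\zeta_t(x)$ has mean $\xi_t(x)$ and, by (5), variance at most $A^2\phi^2$. Since $(1-\eta\lambda)^2\le1-\eta\lambda$,

$$
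\mathbb Ed_{t+1}^2\le(1-\eta\lambda)\,\mathbb Ed_t^2+\eta\lambda\cdot\frac{A^2\phi^2\eta}{\lambda}.
$$

The claim follows by induction from $d_1=0$. $\square$

### 7.2 Proof of Theorem 1

**Proof** Let $b_t=\mathbb E_tg_t-\nabla J(h_t)$. Under the exact rule, $b_t=0$ by (2), and we take $B=0$ below. Under the coupled rule, (2), (4) and Assumption 4 give

$$
\|b_t\|\le cM_\delta L\sqrt\kappa\sum_{x\in\chi}\mu(x)\,|f_t(x)-h_t(x)|,
\qquad\mu(x)=\sum_i\frac{|c_i|}{c}\Pr(x_i=x).
$$

Here $\mu$ is a deterministic probability distribution. Jensen's inequality and Lemma 1 therefore yield $\mathbb E\|b_t\|^2\le B^2$.

Assumption 5 gives the descent inequality

$$
\eta\langle\nabla J(h_t),g_t\rangle\le J(h_t)-J(h_{t+1})+\frac{L_j\eta^2}{2}\|g_t\|^2 .
$$

Sum over $t\le T$, take expectations and divide by $\eta T$. By Assumption 6 and Lemma 2 below, the right side becomes at most $U$. Thus

$$
S_T+\frac1T\sum_{t=1}^T\mathbb E\langle\nabla J(h_t),b_t\rangle\le U,
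$$

and the Cauchy–Schwarz inequality gives

$$
S_T\le U+B\sqrt{S_T}. \tag{8}
$$

Solving this quadratic inequality, $\sqrt{S_T}\le\frac12\big(B+\sqrt{B^2+4U}\big)\le B+\sqrt U$. Substituting into (8) proves (6). $\square$

### 7.3 Lemma 2

It remains to bound the sum of the squared steps.

**Lemma 2** *On every sample path, $\ \sum_{t=1}^T\|g_t\|^2\le4TA^2\kappa/(2-\eta\lambda)^2$.*

**Proof** Put $\beta=1-\eta\lambda/2$. By (3), $\xi_t=\beta g_t-\frac\lambda2(h_t+h_{t+1})$ and $g_t=(h_t-h_{t+1})/\eta$. Expanding the square and dropping a non-negative term,

$$
\|\xi_t\|^2\ge\beta^2\|g_t\|^2+\frac{\beta\lambda}{\eta}\big(\|h_{t+1}\|^2-\|h_t\|^2\big).
$$

Sum over $t\le T$, and use $h_1=0$ and (5). $\square$

### 7.4 Proof of Proposition 1

**Proof** Let $K$ and $K_\omega$ be the Gram matrices of $k$ and $k_\omega$ on $\chi$. Since $K_\omega\succeq0$ and $\mathbb EK_\omega=K$, almost surely $\ker K\subseteq\ker K_\omega$. Hence the range of $K_\omega$ lies in that of $K$. Every vector $z$ in the range of $K$ is the restriction to $\chi$ of a unique $\tilde z\in V=\operatorname{span}\{k(x,\cdot):x\in\chi\}$. Moreover $\|\tilde z\|^2=z^\top K^\dagger z$, where $K^\dagger$ is the pseudoinverse.

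On $\chi$, we have $\xi_t=Kw$ and $\zeta_t=K_{\omega_t}w$, where $\|w\|_1\le A$ and $w$ is independent of $\omega_t$. Thus $\tilde\zeta_t,\tilde f_t\in V$ are defined, and $\mathbb E_{\omega_t}\tilde\zeta_t=\xi_t$. By the Cauchy–Schwarz inequality,

$$
K_\omega ww^\top K_\omega\preceq(w^\top K_\omega w)K_\omega\preceq A^2\phi K_\omega,
$$

so $\mathbb E_{\omega_t}\|\tilde\zeta_t\|^2\le A^2\phi\operatorname{tr}(K^\dagger K)\le|\chi|A^2\phi$. The recursion of Sect. 7.1, applied in $V$, now gives $\mathbb E\|\tilde f_t-h_t\|^2\le|\chi|A^2\phi\,\eta/\lambda$.

By (2), the bias is $b_t=\nabla J(\tilde f_t)-\nabla J(h_t)-\lambda(\tilde f_t-h_t)$. Assumption 5 gives $\mathbb E\|b_t\|^2\le B^2$. The rest of Sect. 7.2 and Lemma 2 apply unchanged. $\square$

## 8 Conclusion

In this paper, we derived the $O(1/\sqrt T)$ rate of TSGSU from a variance recursion, two telescoping sums and a quadratic inequality. For the exact iterates, the argument strengthens the bound of Shi et al. (2021). For the coupled iterates, it closes the gap in their proof and yields a factor $1/\lambda$, which our counterexample shows to be necessary.
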